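# Time Series Prediction without Mixing: Optimal Rates and the Price of Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the next observation of a slowly changing time series can be predicted when nothing is assumed about its dependence. We measure non-stationarity by a *shift discrepancy* $\omega(j)$, which compares the series with its translate by $j$ steps and vanishes for every stationary process. For every class of classifiers with finite Littlestone dimension, we give an online-to-batch conversion with one parameter $\epsilon$. Up to logarithmic factors, its excess error on every process is of order at most $\epsilon+\max_j j^{-1/2}\min\{1,\omega(j)/\epsilon\}$. We prove a matching lower bound for every forecaster, with $\epsilon$ its error on i.i.d. data.

As a result, the minimax rate for $\alpha$-Hölder locally stationary processes is $T^{-\alpha/(2\alpha+1)}$ for $1/2\le\alpha\le1$, as for independent data. It slows to $T^{-\alpha/2}$ for $\alpha<1/2$, and no further smoothness improves on $T^{-1/3}$. Adapting to an unknown $\alpha$ has a polynomial price, which we compute. For general bounded losses, these processes can be forecast if and only if the hypothesis set is learnable on-line.

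**Keywords:** time series prediction, online-to-batch conversion, local stationarity, non-mixing processes, minimax rates, adaptation, model selection.

## 1. Introduction

Forecasts of demand, prices or weather are made from a single record $Z_1,\ldots,Z_T$. The observations depend on one another, and the mechanism that produces them changes over time. The forecast is judged at one particular time, $T+1$.

The effect of change is well understood for independent observations (Barve and Long, 1997; Mohri and Muñoz Medina, 2012). If distributions $j$ steps apart differ by $(j/T)^\alpha$, the optimal excess error is of order $T^{-\alpha/(2\alpha+1)}$. Mazzetto and Upfal (2023) attain it, up to an iterated logarithm, without knowing the drift.

For dependent observations, the standard model of gradual change is local stationarity (Dahlhaus, 1997; Vogt, 2012). Rates at a given time rest on mixing or other weak dependence conditions, both in that model and in related ones (Dahlhaus et al., 2019; Brock and Nagler, 2026). Giraud et al. (2015) obtain adaptive rates for time-varying autoregressions by on-line aggregation, for the error averaged over time.

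Kuznetsov and Mohri (2016) asked whether regret minimization gives guarantees at time $T+1$ with neither stationarity nor mixing. Their conversion pays a discrepancy between conditional risks at different times. That discrepancy responds to dependence as well as to change. Consider a stationary binary Markov chain that flips with probability $1/4$, and the two constant classifiers. With uniform weights, the discrepancy is at least $1/4-o(1)$ with high probability.

Can the guarantee be made to depend on non-stationarity alone? Which rates survive when mixing is dropped? Can the amount of relevant history still be chosen from the data? We answer these questions through one quantity,

$$\Psi(\epsilon,\omega)=\epsilon+\max_{1\le j\le T}\frac1{\sqrt j}\min\Big\{1,\frac{\omega(j)}{\epsilon}\Big\},\tag{1}$$

where $\omega$ is the shift discrepancy of the process. Take any class of at least two classifiers with finite Littlestone dimension. For each $\epsilon\ge T^{-1/2}$, one forecaster attains $\Psi(\epsilon,\omega)$ on all processes, up to logarithmic factors (Theorem 7). No forecaster with i.i.d. error $\epsilon$ does better, for any modulus of local stationarity (Theorem 8). Together with Theorem 9, this gives the following rates, up to logarithmic factors.

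| Smoothness in time | Independent data | Arbitrary dependence |
|---|---|---|
| $0<\alpha<1/2$ | $T^{-\alpha/(2\alpha+1)}$ | $T^{-\alpha/2}$ |
| $1/2\le\alpha\le1$ | $T^{-\alpha/(2\alpha+1)}$ | $T^{-\alpha/(2\alpha+1)}$ |
| smoother than Lipschitz | faster than $T^{-1/3}$ | $T^{-1/3}$ |

Adaptation is lost in every regime. For example, a forecaster with the optimal i.i.d. error $O(T^{-1/2})$ has worst-case error $\Omega(T^{-1/4})$ when $\alpha=1$, and $\Omega(1)$ when $\alpha\le1/2$.

Our conversion averages an on-line algorithm over its starting time. This device was used for stationary sources by Han et al. (2021) and for bounded-recall learning by Schneider and Vodrahalli (2024), and we claim no novelty for the stationary case. Dawid and Tewari (2022) proved an equivalence with on-line learnability for cumulative notions of risk. The new ingredients here are a multiscale comparison of runs that start at different times, an on-line algorithm built for that comparison, and the lower bounds.

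Section 2 sets up the problem. Section 3 gives the upper and lower bounds, and Section 4 applies them to locally stationary processes and to model selection. Three proofs are deferred to the appendix.

## 2. Learning scenario

We write $\mathbf z_a^b=(z_a,\ldots,z_b)$. Let $\mathbf Z=\mathbf Z_1^{T+1}$ be any process with values in $\mathcal Z=\mathcal X\times\mathcal Y$. Let $H$ be a hypothesis set and $L(h,z)\in[0,1]$ a loss. A *prediction* is a finite mixture of hypotheses from a fixed family containing $H$, and its loss is the corresponding average. All maps are assumed measurable, which is automatic for countable $\mathcal Z$. The letters $c$ and $C$ denote positive absolute constants.

A *forecaster* $f$ maps $\mathbf Z_1^T$ to a prediction. Its excess error is

$$\mathcal E(f,\mathbf Z)=\mathbb E\,L\big(f(\mathbf Z_1^T),Z_{T+1}\big)-\inf_{h\in H}\mathbb E\,L(h,Z_{T+1}).$$

The forecaster is trained and tested on the same trajectory. The benchmark is the best averaged error, which is weaker than the best error conditional on $\mathbf Z_1^T$ used by Kuznetsov and Mohri (2016).

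This weakening is needed to cover all stationary processes. Draw a uniform binary word of length $2T$ and repeat it periodically with a uniform phase. For most words, $T$ consecutive symbols determine the phase, so one of the two constant classifiers has conditional error zero. On average over the word, however, every forecaster errs with probability $1/2$.

Fix a pseudometric $\rho$ on $\mathcal Z$ such that $|L(h,z)-L(h,z')|\le\rho(z,z')$ for all $h\in H$. In *classification*, the labels are $\pm1$, $L$ is the zero-one loss, predictions may use any classifier, and $\rho(z,z')=1_{z\ne z'}$.

For $F\colon\mathcal Z^k\to\mathbb R$, let $\operatorname{Lip}(F)$ be the **sum** of its Lipschitz constants in its $k$ arguments. The *shift discrepancy* of $\mathbf Z$ at lag $j\le T$ is

$$\omega(j)=\sup\Big\{\big|\mathbb E F(\mathbf Z_{1+j}^{T+1})-\mathbb E F(\mathbf Z_1^{T+1-j})\big| : F\text{ bounded},\ \operatorname{Lip}(F)\le1\Big\}.$$

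It vanishes for every stationary process, including periodic and long-memory ones.

A *modulus* is a concave non-decreasing function $w$ on $[0,\infty)$ with $w(0)=0$. The class $\mathcal P(w)$ of *locally stationary* processes consists of those of the form $Z_t=W_t(t)$, where $(W_t(1),\ldots,W_t(T+1))_{t\in\mathbb Z}$ is a stationary sequence and

$$\mathbb E\,\rho\big(W_0(x),W_0(y)\big)\le w(|x-y|)\quad\text{for all }x,y.$$

We write $\mathcal P_\alpha$ when $w(j)=(j/T)^\alpha$ with $0<\alpha\le1$. This is the Hölder condition of Dahlhaus et al. (2019) for a jointly stationary family, without their dependence conditions. Each $\mathcal P(w)$ contains all stationary processes.

**Lemma 1** *If $\mathbf Z\in\mathcal P(w)$, then $\omega(j)\le w(j)$ for all $j$.*

**Proof** By stationarity, $(W_{t+j}(t))_{t\le T+1-j}$ has the law of $\mathbf Z_1^{T+1-j}$. Its $t$-th coordinate is within expected distance $w(j)$ of $Z_{t+j}=W_{t+j}(t+j)$. ■

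An on-line algorithm $\mathcal A$ with horizon $n$ makes predictions $h_k=h_k(\mathbf z_1^{k-1})$ for $k\in[n]$. The minimax regret is

$$\mathrm{Reg}_n=\inf_{\mathcal A}\sup_{\mathbf z_1^n}\Big\{\sum_{k=1}^nL(h_k,z_k)-\inf_{h\in H}\sum_{k=1}^nL(h,z_k)\Big\}.$$

For $n\le T+1$, the *backward conversion* of $\mathcal A$ is the forecaster

$$f_{\mathcal A}(\mathbf Z_1^T)=\frac1n\sum_{k=1}^n h_k\big(\mathbf Z_{T+2-k}^{T}\big).$$

Its $k$-th term comes from a run whose $k$-th round falls at time $T+1$.

## 3. Theory

We first give two ways of analyzing the backward conversion (Section 3.1). We then construct an algorithm for the sharper of the two (Section 3.2) and show that it is optimal (Section 3.3).

### 3.1. General hypothesis sets

The predictions of an on-line algorithm may be very sensitive to the data, but the conditional value of the on-line game never is. Our first result uses that value, the basis of the relaxations of Rakhlin et al. (2012), as a potential.

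**Theorem 2** *For every $H$ and $n\le T+1$, there is a forecaster $f$ such that, for every process,*

$$\mathcal E(f,\mathbf Z)\le\frac{\mathrm{Reg}_n+1}{n}+n\,\omega(1).$$

*Conversely, the worst-case excess error of any forecaster over stationary processes is at least $\limsup_m\mathrm{Reg}_m/m$.*

**Proof** Define $\Phi_n(\mathbf z_1^n)=-\inf_{h\in H}\sum_kL(h,z_k)$ and, with the infimum taken over predictions $p$,

$$\Phi_{k-1}(\mathbf z_1^{k-1})=\inf_p\sup_z\big\{L(p,z)+\Phi_k(\mathbf z_1^{k-1},z)\big\}.$$

Then $\Phi_0=\mathrm{Reg}_n$. By backward induction, $\Phi_k$ is $1$-Lipschitz in each argument. Let $h_k$ attain the infimum to within $1/n$, and put $\phi_k=\mathbb E\,\Phi_k(\mathbf Z_{T+2-k}^{T+1})$. Then

$$\mathbb E\,L\big(h_k(\mathbf Z_{T+2-k}^T),Z_{T+1}\big)\le\mathbb E\,\Phi_{k-1}(\mathbf Z_{T+2-k}^T)-\phi_k+\tfrac1n\le\phi_{k-1}-\phi_k+(k-1)\omega(1)+\tfrac1n.$$

Moreover, for every $h\in H$,

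$$-\phi_n\le\sum_{i=0}^{n-1}\mathbb E\,L(h,Z_{T+1-i})\le n\,\mathbb E\,L(h,Z_{T+1})+\tbinom n2\omega(1).$$

Averaging over $k$ proves the upper bound.

For the converse, suppose $f$ has excess error at most $\epsilon$ on all stationary processes. Apply this to the periodic extension of any $\mathbf z_1^m$ with a uniform phase. It shows that an on-line algorithm predicting $f(\mathbf z_{t-T}^{t-1})$ at each round $t>T$ has regret at most $m\epsilon+T$. ■

Thus, for any $\alpha$, the minimax error on $\mathcal P_\alpha$ tends to zero if and only if $\mathrm{Reg}_n=o(n)$. If $\mathrm{Reg}_n=O(\sqrt n)$, as for bounded kernel classes with convex Lipschitz losses, the rate on $\mathcal P_1$ is $O(T^{-1/3})$.

For $\alpha<1$, Theorem 2 gives only $T^{-\alpha/3}$, because it makes all its shifts one step at a time. The next lemma uses shifts at all scales.

From now on, $n\ge2$ is a power of two. A *block* is a dyadic subinterval of $[n]$, and $I',I''$ are the left and right halves of a block $I$. Sums over block lengths range over powers of two. We write $L_I(h)=\sum_{t\in I}L(h,z_t)$.

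**Lemma 3** *Let $\mathcal A$ have horizon $n\le T+1$, and let $K_j\ge1$. Suppose that each block $I$, of length $j$, has a bounded function $S_I$ of $\mathbf z_1^{\max I}$ such that*

1. $S_{\{t\}}\ge L(h_t,z_t)$ *for all $t$;*
2. $S_I\ge S_{I'}+S_{I''}$ *if $j\ge2$;*
3. $S_I\le L_I(h)+K_j\sqrt j$ *for all $h\in H$;*
4. $\operatorname{Lip}(S_I)\le K_j\sqrt{jn}$.

*Then, for every process,*

$$\mathcal E(f_{\mathcal A},\mathbf Z)\le\frac{K_n}{\sqrt n}+\sum_{j<n}\frac{K_j}{\sqrt j}\min\{1,\sqrt n\,\omega(j)\}.\tag{2}$$

**Proof** Fix $h\in H$ and let $R_I=S_I-L_I(h)$, so that $\operatorname{Lip}(R_I)\le2K_j\sqrt{jn}$. Place the last round of $I$ at time $T+1$ and define

$$e(I)=\mathbb E\,R_I\big(\mathbf Z_{T+2-\max I}^{T+1}\big),\qquad e_j=\frac1n\sum_{|I|=j}e(I).$$

By condition 1, the excess error relative to $h$ is at most $e_1$. By condition 3, $e_m\le K_m/\sqrt m$.

Let $I$ have length $2j$. When $I$ ends at time $T+1$, so does $I''$, while $I'$ ends $j$ steps earlier. Condition 2 and the definition of $\omega$ therefore give

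$$e(I')+e(I'')\le e(I)+2K_j\sqrt{jn}\,\omega(j).$$

Summing over the $n/(2j)$ such blocks yields $e_j\le e_{2j}+K_j\sqrt{n/j}\,\omega(j)$. Hence, for every block length $m$,

$$e_1\le \frac{K_m}{\sqrt m}+\sum_{j<m}K_j\sqrt{n/j}\,\omega(j).$$

Take the least $m<n$ with $\sqrt n\,\omega(m)\ge1$, or $m=n$ if there is none. ■

### 3.2. Nested exponential weights

Condition 3 is a form of strongly adaptive regret (Daniely et al., 2015). The main difficulty is condition 4. For exponential weights with learning rate $n^{-1/2}$, the direct bound on the sensitivity of the loss over a block is $j\sqrt n$, which is too large by a factor $\sqrt j$.

We gain this factor by letting each expert fall back on better experts within each block. The effective losses over a block then differ by only about $\sqrt j$. The fallback gets a small prior weight, an idea from work on small regret to a distinguished expert (Even-Dar et al., 2008).

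Let $E$ be a finite set of experts with loss vectors $\ell_t\in[0,1]^E$. Each block $I$ of length $j\ge2$ has a non-empty fallback set $C_I\subseteq E$ of size at most $N$. Put

$$\eta_j=\frac1{10\sqrt j},\qquad\lambda_j=4\eta_j,\qquad B_j=\log\frac{eNn}{j}.$$

Note that $\sum_{D>j}\lambda_D\le j^{-1/2}$ for every block length $j\ge1$. For $x\in\mathbb R^E$, $\tau\ge0$ and $g\in E$, define

$$M_I(x,\tau)_g=-\frac1{\eta_j}\log\bigg[\Big(1-\frac jn\Big)e^{-\eta_jx_g}+\frac{j}{n|C_I|}\sum_{g'\in C_I}e^{-\eta_j(x_{g'}+\lambda_j\tau)}\bigg].\tag{3}$$

**Lemma 4** *We have $M_I(0,0)=0$, and the Jacobian $P(x,\tau)$ of $M_I$ in $x$ is a stochastic matrix. Moreover:*

*(a) If $u\in[a,b]^E$ and $k\ge0$, then $M_I(x+u,\tau+k)-M_I(x,\tau)\in[a,b+\lambda_jk]^E$. Corresponding rows of $P(x+u,\tau+k)$ and $P(x,\tau)$ differ by at most $2\eta_j(b-a+\lambda_jk)$ in $\ell_1$.*

*(b) If $u\in[0,2]^E$, then $M_I(x+u,\tau+1)-M_I(x,\tau)\ge P(x,\tau)u$.*

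*(c) With $m=\min_{g'\in C_I}x_{g'}$, we have $\min\{x_g,m\}\le M_I(x,j)_g\le m+10B_j\sqrt j$. If $j<n$, also $M_I(x,j)_g\le x_g+20j^{3/2}/n$.*

**Proof** Drop the index $j$. Normalize the terms in the bracket of (3) to weights $\pi_0$ and $(\pi_{g'})_{g'\in C_I}$. Row $g$ of $P$ puts mass $\pi_0$ on $g$ and mass $\pi_{g'}$ on each $g'$.

In (a), every term is multiplied by a factor between $e^{-\eta(b+\lambda k)}$ and $e^{-\eta a}$, which gives the first claim. Each normalized weight keeps at least a fraction $e^{-\eta(b-a+\lambda k)}$ of its value, which gives the second.

For (b), let $y_{g'}=\eta(u_{g'}-u_g)$, so that $|y_{g'}|\le1/2$ and $y_{g'}^2\le\eta\lambda$. Since $e^{-y-y^2}\le1-y$ for $|y|\le1/2$, coordinate $g$ of the increment is

$$u_g-\frac1\eta\log\Big[\pi_0+\sum_{g'}\pi_{g'}e^{-y_{g'}-\eta\lambda}\Big]\ge u_g-\frac1\eta\log\Big[1-\sum_{g'}\pi_{g'}y_{g'}\Big]\ge(Pu)_g.$$

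In (c), the lower bound holds because the bracket is a convex combination. The two upper bounds follow by keeping only the best fallback term or only the first term. ■

In particular, $M_I$ is monotone and $1$-Lipschitz in $x$ for the supremum norm.

To define the algorithm, attach to each block a vector $G_I\in\mathbb R^E$, determined by $(\ell_t)_{t\in I}$, such that

$$G_{\{t\}}=\ell_t,\qquad G_I\ge M_I(G_{I'}+G_{I''},|I|).\tag{4}$$

Let $A_1\subset\cdots\subset A_q$ be the blocks strictly containing $I$. Put $y_i=G_{A_i'}$ if $I\subseteq A_i''$, and $y_i=0$ otherwise. Given $v\in\mathbb R^E$ and $\tau\ge0$, compute

$$v_0=v,\qquad v_i=M_{A_i}\big(y_i+v_{i-1},\ \min I-\min A_i+\tau\big),$$

and let $\Gamma_I(v,\tau)$ be the first coordinate of $v_q$. At round $t$, the algorithm mixes the experts with weights $p_t=\nabla_v\Gamma_{\{t\}}(0,0)$. This is a probability vector determined by the earlier rounds. Finally, set

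$$S_I=\Gamma_I(G_I,|I|)-\Gamma_I(0,0).$$

**Lemma 5** *Conditions 1 and 2 of Lemma 3 hold. If $|I|=j$ and $G_I\in[a,b]^E$, then $S_I\in[a,b+\sqrt j]$. In the supremum norm, $S_I$ is $1$-Lipschitz in $G_I$. For fixed $G_I$, it is $(b-a+\sqrt j)/\sqrt{|A_i|}$-Lipschitz in $y_i$.*

**Proof** Let $u_i$ be the difference between the vectors $v_i$ in the computations of $\Gamma_I(G_I,j)$ and $\Gamma_I(0,0)$. By Lemma 4(a), the coordinates of $u_i$ lie between $a$ and $b+j\sum_{k\le i}\lambda_{|A_k|}\le b+\sqrt j$. This gives the range of $S_I$. Its Lipschitz bound in $G_I$ follows from that of the maps $M_A$.

In either computation, the gradient in $y_i$ is the first row of a product $P_q\cdots P_i$ of stochastic Jacobians. Replace the factors one at a time. By Lemma 4(a), the two gradients differ in $\ell_1$ by at most

$$\sum_{k\ge i}2\eta_{|A_k|}(b-a+\sqrt j)\le\frac{b-a+\sqrt j}{\sqrt{|A_i|}}.$$

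This holds for all values of $y_1,\ldots,y_q$, which proves the last claim.

If $I=\{t\}$, all $u_i$ lie in $[0,2]^E$. Lemma 4(b) gives $u_q\ge P_q\cdots P_1\ell_t$, with the Jacobians taken along the computation of $\Gamma_I(0,0)$. Hence $S_{\{t\}}\ge p_t\cdot\ell_t$, which is condition 1.

If $|I|=2j$, the definitions give $\Gamma_{I'}(0,0)=\Gamma_I(0,0)$ and $\Gamma_{I'}(G_{I'},j)=\Gamma_{I''}(0,0)$. By (4) and monotonicity,

$$\Gamma_{I''}(G_{I''},j)=\Gamma_I\big(M_I(G_{I'}+G_{I''},2j),2j\big)\le\Gamma_I(G_I,2j).$$

These three relations give condition 2. ■

**Theorem 6** *Let $|H|=N$ and let $n\le T+1$. For any loss with values in $[0,1]$, there is a forecaster satisfying (2) on every process, with $K_j=60\log(eNn/j)$.*

**Proof** Take $E=C_I=H$, with equality in (4). By Lemma 4(c), the coordinates of $G_I$ lie in an interval of length $10B_j\sqrt j$. This is also true of singletons.

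Define $\nu_1=0$ and $\nu_j=2\nu_{j/2}+20j^{3/2}/n$. Then

$$2\nu_{j/2}=\frac{20j}{n}\sum_{2\le D\le j/2}\sqrt D\le49\sqrt j.\tag{5}$$

By induction and Lemma 4(c), $G_I(h)\le L_I(h)+\nu_j$ whenever $j<n$. So, for $2\le j\le n$, the smallest coordinate of $G_{I'}+G_{I''}$ is at most $L_I(h)+49\sqrt j$. Lemmas 4(c) and 5 give

$$S_I\le L_I(h)+49\sqrt j+10B_j\sqrt j+\sqrt j.$$

This proves condition 3 for $j\ge2$. For $j=1$ it follows from $S_I\le2$.

Each $G_A$ is $1$-Lipschitz in each $z_s$ with $s\in A$, and does not depend on the other observations. Every round preceding $I$ enters exactly one $y_i$. By Lemma 5,

$$\operatorname{Lip}(S_I)\le j+\sum_i\frac{|A_i|}2\cdot\frac{11B_j\sqrt j}{\sqrt{|A_i|}}\le20B_j\sqrt{jn}.$$

This is condition 4, and Lemma 3 applies. ■

The next theorem is our main upper bound. It does not follow from the usual reduction of a Littlestone class to finitely many experts, since one observation can change all later predictions of such an expert. The proof, in Appendix A, gives each block its own experts, built from a sparse random subsample.

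**Theorem 7** *In classification, let $H$ have Littlestone dimension $1\le d<\infty$, and let $T^{-1/2}\le\epsilon\le1/2$. There is a forecaster $f$ such that, for every process,*

$$\mathcal E(f,\mathbf Z)\le C\,d^2\log^4(1/\epsilon)\,\Psi(\epsilon,\omega).$$

If $d=\infty$, a random path in a shattered tree gives $\mathrm{Reg}_m\ge m/2$. By Theorem 2, every forecaster then has worst-case excess error at least $1/2$.

### 3.3. Lower bounds

The following result applies to each forecaster separately, and to all moduli at once.

**Theorem 8** *In classification, let $|H|\ge2$. Let $f$ be any forecaster, and let $\epsilon$ be the supremum of its excess error over i.i.d. processes. Then, for every modulus $w$,*

$$\sup_{\mathbf Z\in\mathcal P(w)}\mathcal E(f,\mathbf Z)\ge c\,\Psi(\epsilon,w).$$

The usual two-point argument gives $\epsilon\ge cT^{-1/2}$, so Theorems 7 and 8 cover the whole range of attainable $\epsilon$.

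The idea is that a forecaster with i.i.d. error $\epsilon$ must react to a bias of order $\epsilon$ in the past. We give the entire past a small bias, directed against the noise near time $T+1$. The statement is in the spirit of the constrained risk inequality of Brown and Low (1996). The correlation step in the proof resembles fingerprinting arguments (Bun et al., 2017).

The hard processes have a simple form. Fix a point $x_0$ on which two hypotheses disagree. The *logistic process* driven by a real process $(Q_t)$ has $X_t=x_0$ and $Y_t=\operatorname{sgn}(\tanh Q_t-V_t)$. Here the $V_t$ are i.i.d., uniform on $[-1,1]$ and independent of $Q$. Such processes also show that smoothness beyond the Lipschitz condition does not help.

**Theorem 9** *In classification, let $|H|\ge2$. Every forecaster has excess error at least $cT^{-1/3}$ on some logistic process driven by $Q_t=Q_t^{(0)}+\frac{T+1-t}{T}Q_t^{(1)}$, where $(Q^{(0)}_t,Q^{(1)}_t)_t$ is stationary and both components have Gaussian marginals with unit variance and mean in $[-1,1]$.*

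Both theorems are proved in Appendix B.

## 4. Applications

### 4.1. Locally stationary time series

Let $w(j)=(j/T)^\alpha$ and $\epsilon=T^{-r}$ with $r\ge0$. If $\alpha\le1/2$ or $r\ge\alpha$, the maximum in (1) is attained at $j=1$. Otherwise it is attained at $j\asymp T^{(\alpha-r)/\alpha}$. Thus

$$\Psi(T^{-r},w)\asymp T^{-r}+T^{-(\alpha-r)_+/\max\{1,2\alpha\}}.\tag{6}$$

**Corollary 10** *Fix a class of at least two classifiers with finite Littlestone dimension, and $0<\alpha\le1$. Up to logarithmic factors, the minimax excess error on $\mathcal P_\alpha$ is of order $T^{-r(\alpha)}$, where*

$$r(\alpha)=\min\Big\{\frac\alpha2,\ \frac{\alpha}{2\alpha+1}\Big\}.$$

*If $H$ is finite and $\alpha>1/2$, this holds up to constant factors.*

**Proof** The two terms of (6) balance at $r=r(\alpha)$. Apply Lemma 1 and Theorems 7 and 8. For the last claim, use Theorem 6 with $n\asymp T^{2\alpha/(2\alpha+1)}$. When $\alpha>1/2$,

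$$\sum_{j<n}\log\frac{eNn}{j}\,\sqrt{\frac nj}\,\Big(\frac jT\Big)^\alpha=O_\alpha\big(\log(eN)\,(n/T)^\alpha\big).\qquad■$$

### 4.2. Model selection

Two kinds of selection arise in forecasting: choosing how much history to trust, and choosing among trained models. The first has a polynomial price.

**Corollary 11** *Let $H$ be as in Corollary 10 and $0<r\le1/2$. Any forecaster with excess error $O(T^{-r})$ on i.i.d. processes has worst-case excess error*

$$\Omega\big(T^{-(\alpha-r)_+/\max\{1,2\alpha\}}\big)$$

*on $\mathcal P_\alpha$. One forecaster attains (6), up to logarithmic factors, for all $\alpha\in(0,1]$ simultaneously. No forecaster is minimax optimal within a factor $T^{o(1)}$ for two different values of $\alpha$.*

**Proof** The second term of (1) is non-increasing in $\epsilon$, so Theorem 8 gives the first claim. Theorem 7 gives the second.

Let $\alpha_1<\alpha_2$. Since $\mathcal P_{\alpha_2}$ contains the i.i.d. processes, near-optimality for $\alpha_2$ forces an i.i.d. error $O(T^{-r})$ with some $r>r(\alpha_1)$. By the first claim, the exponent on $\mathcal P_{\alpha_1}$ is then strictly below $r(\alpha_1)$. ■

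The second kind of selection remains possible. Kuznetsov and Mohri (2016) proposed using stability to train and select models on the same series. In our setting, this takes the following form.

Let $\rho$ be the discrete metric. Suppose that each of $\mathcal A_1,\ldots,\mathcal A_N$ maps $k$ consecutive observations to a hypothesis. Suppose also that replacing one of these observations changes the loss at any point by at most $\beta$.

**Corollary 12** *Let $\widehat h_i=\mathcal A_i(\mathbf Z_{T-k+1}^T)$. For any positive integer $n\le T+1-k$, there is a rule that selects a mixture $\widehat h$ of these models such that, for every process,*

$$\mathbb E\,L(\widehat h,Z_{T+1})\le\min_i\mathbb E\,L(\widehat h_i,Z_{T+1})+\sqrt{\frac{\log N}{2n}}+\frac1n+(1+k\beta)\,n\,\omega(1).$$

**Proof** Consider the process of loss vectors $\big(L(\mathcal A_i(\mathbf Z_{t-k}^{t-1}),Z_t)\big)_{i\le N}$ for $t>k$, with the supremum norm. A function of these vectors with $\operatorname{Lip}\le1$ has $\operatorname{Lip}\le1+k\beta$ as a function of $\mathbf Z$. Their shift discrepancy is therefore at most $(1+k\beta)\omega$. Apply Theorem 2 with the bound $\mathrm{Reg}_n\le\sqrt{(n/2)\log N}$ for $N$ experts (Cesa-Bianchi and Lugosi, 2006). ■

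Every candidate is trained on the latest data. When $\beta=O(1/k)$, reusing the series costs only a constant factor.

## 5. Conclusion

For binary classification, the function $\Psi$ describes the trade-off between accuracy on i.i.d. data and accuracy on locally stationary data with arbitrary dependence. Mixing is unnecessary for the classical rates when $1/2\le\alpha\le1$. Some restriction on dependence is necessary outside that range, and for adaptation.

We have not determined the optimal logarithmic factors or the optimal dependence on $d$. For general real-valued classes, Theorem 2 settles learnability, but the sharp rates for $\alpha<1$ remain open.

## Appendix A. Littlestone Classes

We use Littlestone's (1988) Standard Optimal Algorithm (SOA). It is a deterministic rule that makes at most $d$ mistakes on any sequence labelled by a member of $H$. We extend it arbitrarily to other sequences. Our experts are those of Ben-David et al. (2009), restricted to a subsample. Dagan and Feldman (2020) used covers built from subsamples to obtain stability in the i.i.d. setting.

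**Proof of Theorem 7** Let $n$ be the largest power of two with $n\le\epsilon^{-2}$. Put $N=(n+1)^d$ and $B=B_1=O(d\log n)$.

*Construction.* For each block $A$ with $|A|\ge2$, draw a set $\Lambda_A\subseteq A$ by keeping each round independently with probability $|A|^{-1/2}$. Let $C_A$ consist of the pairs $(A,F)$ with $F\subseteq\Lambda_A$ and $|F|\le d$. Then $|C_A|\le N$. Let $E$ be the disjoint union of these sets.

Outside $A$, the expert $(A,F)$ predicts $+1$. Inside $A$, it predicts with SOA trained on a list that is initially empty. After each round $t\in F$, it adds $x_t$ to the list, labelled with the opposite of its prediction.

For a block $I$ of length $j\ge2$, let $x=G_{I'}+G_{I''}$ and define, coordinatewise,

$$m_I=\min_{g\in C_I}x_g,\qquad G_I=\max\big\{M_I(x,j),\ m_I-10B\sqrt j\big\}.$$

Put $m_{\{t\}}=0$. Then (4) holds, so Lemma 5 applies. By Lemma 4(c), for **any** table of losses in $[0,1]$,

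$$\|G_I-m_I\mathbf 1\|_\infty\le10B\sqrt j,\qquad|m_I-m_{I'}-m_{I''}|\le15B\sqrt j.\tag{7}$$

The second bound follows from the first, applied to $I'$ and $I''$.

By induction, $G_I(g)$ depends only on the losses during $I$ of $g$ and of the experts in $\bigcup_{A\subseteq I}C_A$. Hence $m_I$ depends only on the losses of the latter experts.

We average the predictions and the functions $S_I$ over the sets $\Lambda_A$. This preserves conditions 1 and 2 of Lemma 3.

*Condition 3.* Fix $\mathbf z_1^n$ and $h\in H$. Let $\delta_A(g)$ be the number of rounds of $A$ at which expert $g$ disagrees with $h$.

Build $F$ in time order, adding each $t\in\Lambda_A$ at which the current prediction differs from $h(x_t)$. The resulting list is labelled by $h$ and consists of mistakes of SOA. So $|F|\le d$, and $g_A=(A,F)$ belongs to $C_A$.

Each disagreement joins $F$ with conditional probability $p=|A|^{-1/2}$. Therefore

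$$\mathbb E\big[2^{-|F|}(1-p/2)^{-\delta_A(g_A)}\big]=1,$$

and so $\mathbb E\,e^{p\,\delta_A(g_A)/2}\le2^d$. By Markov's inequality, $\delta_A(g_A)>10B\sqrt{|A|}$ has probability at most $2^de^{-5B}\le n^{-2}$. With probability at least $1-1/n$, this happens for no block.

On that event, we claim that for all $g$ and all blocks $I$ of length $j<n$,

$$G_I(g)\le L_I(h)+\delta_I(g)+\nu_j.$$

This is clear for singletons. If it holds for $I'$ and $I''$, then $x_g\le L_I(h)+\delta_I(g)+2\nu_{j/2}$ for all $g$. Lemma 4(c) bounds $M_I(x,j)_g$ as required. Taking $g=g_I$ gives

$$m_I-10B\sqrt j\le L_I(h)+2\nu_{j/2},$$

which bounds the other term of the maximum and proves the claim.

The last display also holds for $j=n$. With (5), (7) and Lemma 5, it gives $S_I\le L_I(h)+70B\sqrt j$, a bound that is trivial for $j=1$. Off the event, Lemma 4(a) gives $G_I\le2j$ by induction, so $S_I\le3j$. Thus

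$$\mathbb E_\Lambda S_I\le L_I(h)+73B\sqrt j.$$

*Condition 4.* Replace one observation $z_s$, with $s\le\max I$. In the table $(\ell_t(g))$, this can change row $s$. It can also change the entries in $A\times C_A$, for each block $A$ with $s\in\Lambda_A$. No other entry changes. We make these changes one group at a time, which is allowed because (7) holds for every table.

Put $\theta_s=1$ if $s\in I$. Otherwise put $\theta_s=21B\sqrt{j/D}$, where $D$ is the length of the smallest block containing both $s$ and $I$.

Each $G_A$ is $1$-Lipschitz in $G_{A'}$ and in $G_{A''}$. By (7) and Lemma 5, changing row $s$ therefore moves $S_I$ by at most $\theta_s$. For the group $A\times C_A$, there are two cases.

- Suppose $A\supsetneq I$. Then $m_I$ is unchanged. Since $S_I-m_I\in[-10B\sqrt j,\,11B\sqrt j]$, the function $S_I$ moves by at most $21B\sqrt j$.
- Otherwise $A$ is contained in $I$ or precedes it, and $S_I$ is affected only through $G_A$. The numbers $m_{A'}$ and $m_{A''}$ are unchanged, so (7) shows that $G_A$ moves by at most $50B\sqrt{|A|}$. Hence $S_I$ moves by at most $50B\sqrt{|A|}\,\theta_s$.

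There are $\log_2n$ blocks $A\ni s$ with $|A|\ge2$, and each has $s\in\Lambda_A$ with probability $|A|^{-1/2}$. As in the proof of Theorem 6, $\sum_s\theta_s\le CB\sqrt{jn}$. Consequently,

$$\operatorname{Lip}(\mathbb E_\Lambda S_I)\le(1+50B\log_2n)\sum_s\theta_s+21B\sqrt j\sum_{A\supsetneq I}\sqrt{|A|}\le CB^2\sqrt{jn}\,\log n.$$

Lemma 3 now applies with $K_j=Cd^2\log^3n$. The sum in (2) has $\log_2n$ terms, and $\sqrt n\le1/\epsilon\le\sqrt{2n}$. The theorem follows. ■

## Appendix B. Proofs of the Lower Bounds

Given a forecaster $f$ and a logistic process, let $\varphi(\mathbf Q_1^T)\in[-1,1]$ be the mean label predicted at $x_0$, averaged over $V_1,\ldots,V_T$. Then

$$2\,\mathcal E(f,\mathbf Z)=|\mathbb E\tanh Q_{T+1}|-\mathbb E\big[\varphi(\mathbf Q_1^T)\tanh Q_{T+1}\big].\tag{8}$$

Let $(\xi_t)_{t\in\mathbb Z}$ be independent standard Gaussian variables. Let $c_0>0$ be the minimum of $\mathbb E\tanh'(x+v\xi_0)$ over $|x|\le1$ and $v\in[0,1]$. For such $v$, the function $x\mapsto\mathbb E\tanh(x+v\xi_0)$ is odd, and

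$$c_0\min\{x,1\}\le\mathbb E\tanh(x+v\xi_0)\le x\qquad\text{for }x\ge0.\tag{9}$$

**Proof of Theorem 8** Let $\mathcal E^*$ denote the supremum in the statement. Since $\mathcal P(w)$ contains the i.i.d. processes, $\mathcal E^*\ge\epsilon$.

Let $A\ge1$ be an absolute constant, chosen below. If $\sqrt A\,\epsilon>1$, then $\Psi(\epsilon,w)\le(1+\sqrt A)\epsilon$ and we are done. Assume from now on that $\sqrt A\,\epsilon\le1$.

The process driven by $Q_t=m+\xi_t$ is i.i.d. Hence (8) and (9) give, for every fixed $m\ne0$,

$$\mathbb E\big|\varphi(m\mathbf 1+\boldsymbol\xi_1^T)-\operatorname{sgn}m\big|\le\frac{2\epsilon}{c_0\min\{|m|,1\}}.\tag{10}$$

*The process.* Fix $j\le T$ and $\mu\in\mathbb R$. Set

$$\gamma=\tfrac12\min\{\epsilon,w(j)\},\qquad a_i=j^{-1/2}\big(1-|i|/j\big)_+,\qquad U_t=\sum_{i\in\mathbb Z}a_i\xi_{t-i}.$$

We have $\|U_t\|_2\le1$. The difference $U_t-U_{t'}$ has at most $4j$ non-zero coefficients, each of size at most $j^{-3/2}|t-t'|$. Thus $\|U_t-U_{t'}\|_2\le2\min\{1,|t-t'|/j\}$.

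The family $Q_t(x)=\mu+\xi_t-\gamma U_{t+T+1-x}$ is jointly stationary in $t$. Since $w$ is a modulus,

$$\|Q_t(x)-Q_t(x')\|_2\le w(j)\min\{1,|x-x'|/j\}\le w(|x-x'|).$$

Generate the labels for all $x$ with the same $V_t$. The labels for $x$ and $x'$ then differ with probability at most $\frac12\mathbb E|Q_t(x)-Q_t(x')|$. So $\mathcal P(w)$ contains the logistic process driven by

$$Q_t=Q_t(t)=m+\xi_t,\qquad\text{where }m=\mu-\gamma U_{T+1}.$$

*Averaging over $\mu$.* Draw $\mu\sim N(0,\sigma^2)$ independently, with $\sigma=A\epsilon$. Write

$$\zeta=\xi_{T+1},\qquad U'=U_{T+1}-a_0\zeta,\qquad y=\mu-\gamma a_0\zeta,\qquad s^2=\sigma^2+\gamma^2a_0^2,\qquad\kappa=\frac{\gamma a_0}s.$$

Then $m=y-\gamma U'$. The pair $(y,\zeta)$ is independent of $\xi'=(\xi_t)_{t\ne T+1}$, and $\varphi=\varphi(\mathbf Q_1^T)$ is a function of $(y,\xi')$. Given $y$, the law of $-\zeta$ is $N(\kappa y/s,\,1-\kappa^2)$.

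Let $\psi(y)=-\mathbb E[\tanh\zeta\mid y]$. By (9), $\psi(y)$ has the sign of $y$, and

$$\|\psi(y)\|_2\le\kappa,\qquad\mathbb E|\psi(y)|\ge c_0\kappa\,\mathbb P(|y|\ge s)\ge0.3\,c_0\kappa.$$

Put $D=\mathbb E|\varphi-\operatorname{sgn}y|$, so that $\|\varphi-\operatorname{sgn}y\|_2\le\sqrt{2D}$. Average (8) over $\mu$, use $\mathbb E|m|\le2\sigma$, and apply the Cauchy–Schwarz inequality:

$$2\mathcal E^*\ge-\mathbb E[\varphi\tanh\zeta]-2\sigma=\mathbb E[\varphi\,\psi(y)]-2\sigma\ge\kappa\big(0.3\,c_0-\sqrt{2D}\big)-2\sigma.\tag{11}$$

*Bounding $D$.* The signs of $m$ and $y$ differ with probability at most $\mathbb P(|y|\le\gamma|U'|)\le\gamma/s\le1/(2A)$. Given $\xi'$, the laws of $m$ and $y$ are within total variation distance $\gamma|U'|/s$. Hence

$$D\le\frac1A+\mathbb E\big|\varphi(m\mathbf 1+\boldsymbol\xi_1^T)-\operatorname{sgn}m\big|\le\frac2A+\mathbb E\big|\varphi(y\mathbf 1+\boldsymbol\xi_1^T)-\operatorname{sgn}y\big|.$$

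Since $y$ is independent of $\boldsymbol\xi_1^T$, we may apply (10) conditionally on $y$. Splitting at $|y|=\sqrt A\,\epsilon$ gives

$$D\le\frac2A+\frac2{\sqrt A}+\frac2{c_0\sqrt A}.$$

Choose $A$ so that this bound implies $\sqrt{2D}\le0.1\,c_0$. As $s\le2\sigma$, inequality (11) becomes

$$\mathcal E^*+A\epsilon\ge0.1\,c_0\kappa\ge\frac{c_0}{40A}\cdot\frac1{\sqrt j}\min\Big\{1,\frac{w(j)}\epsilon\Big\}.$$

This holds for every $j\le T$. Together with $\mathcal E^*\ge\epsilon$, it proves the theorem. ■

**Proof of Theorem 9** Let $n=\lceil T^{2/3}\rceil$. Let $\Theta$ be uniform on $\{0,\ldots,n-1\}$ and let $(\chi_i)_{i\in\mathbb Z}$ be standard Gaussian variables, all independent of one another and of $\xi$. Take

$$Q_t^{(0)}=\mu+\xi_t,\qquad Q_t^{(1)}=\chi_{\lfloor(t+\Theta)/n\rfloor},\qquad\mu\in\{-\theta,\theta\}.$$

This pair is stationary.

Condition on $\Theta$ and index the observations by their lag $k=T+1-t\in[T]$. The lags fall into consecutive groups $r=1,2,\ldots$, each sharing one variable $\chi$. Group $r$ has at most $n$ lags, all in $((r-2)n,\,rn]$.

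Raising $\mu$ by $2\theta$ has the same effect on $\mathbf Q_1^T$ as the following translation of the Gaussian variables. In group $r$, add $2\theta T/(rn)$ to the shared $\chi$, and add $2\theta(1-k/(rn))$ to the $\xi$ at lag $k$. The squared norm of this translation is at most

$$4\theta^2\sum_{r\ge1}\frac{T^2/n^2+4n}{r^2}\le C\theta^2T^{2/3}.$$

Take $\theta=cT^{-1/3}$ with $c\le1$ small enough. The two laws of $\mathbf Q_1^T$ are then within total variation distance $1/2$, so $\mathbb E_\theta\varphi-\mathbb E_{-\theta}\varphi\le1$.

Under each law, $Q_{T+1}=\mu+\xi_{T+1}$ is independent of $\mathbf Q_1^T$. By (8) and (9), the two excess errors sum to at least

$$\tfrac12c_0\theta\,\big(2-\mathbb E_\theta\varphi+\mathbb E_{-\theta}\varphi\big)\ge\tfrac12c_0\theta.$$

One of them is therefore at least $c_0\theta/4$. ■
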